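# Sampling Quantum Gibbs States at the Cost of a Variational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

For classical graphical models, tree reweighted and weighted mini-bucket bounds on the partition function $Z$ come with importance samplers whose weights are bounded. The cost of certified inference is then the ratio of the bound to $Z$. Quantum models have analogous convex bounds, but no pointwise weights. We prove an operator inequality that replaces bounded weights, and show that a quantum circuit can apply the resulting weight operator efficiently.

For any local Hamiltonian at any temperature, this gives a quantum algorithm that prepares the Gibbs state to error $\epsilon$ in expected time $\sqrt{Z_{wmb}/Z}$, up to a polynomial in the size of the convex program, the interaction strength and $\log(1/\epsilon)$. Here $Z_{wmb}$ is the quantum weighted mini-bucket bound, which includes the Markov entropy decomposition. The same circuit gives any-time confidence intervals for $Z$. The inequality also yields a multivariate Golden–Thompson bound on each individual eigenvalue.

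As an application, we obtain polynomial-time quantum algorithms for Gibbs sampling and relative-error estimation of $Z$, at every fixed temperature, for all two-body Hamiltonians on $p$ qubits with couplings $O(1/p)$ and bounded fields.

## 1 Introduction

A quantum graphical model is a Gibbs state $e^{\Theta}/Z$, where $\Theta$ is a sum of local Hermitian matrices that need not commute. As in the classical case, the basic tasks are to sample from the model and to compute $Z=\operatorname{tr}e^\Theta$, and there are two families of methods.

Convex variational methods give rigorous upper bounds on $Z$ [20]. They do not reveal their own error, and tightening them takes memory exponential in the region size. Sampling methods can reach any accuracy, but their cost is governed by a mixing time that is usually unknown, or by the distance from the maximally mixed state.

For classical models, Liu, Fisher and Ihler [16] joined the two families. A tree reweighted bound writes the unnormalized target as $Z_{trw}$ times a geometric mean of tractable distributions. The arithmetic mean of these distributions is then a proposal with importance weights at most $Z_{trw}$. About $Z_{trw}/Z$ samples correct the bound and certify the answer, whether or not any Markov chain mixes.

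Their argument treats one configuration at a time, and it breaks in two places for quantum models. First, the inequalities behind quantum bounds compare traces, so they do not say that a proposal dominates the target. Second, the target and the proposal have different eigenvectors and exponentially large condition numbers, so their ratio cannot be applied directly.

We remove both obstacles. We express the reciprocal of the weight as the average of an analytic function over one edge of a strip. Poisson's formula moves this average to the other edge, where the function is a contraction built from real-time evolutions. This one formula both bounds the weight and shows how to apply it. It has three consequences.

First, we obtain a noncommutative form of the bounded-weight property (Theorem 3.2), and a circuit that realizes it with only a constant loss in acceptance probability (Theorem 3.4).

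Second, every quantum weighted mini-bucket bound becomes a Gibbs sampler whose cost is governed by $\sqrt{Z_{wmb}/Z}$ (Theorem 4.1). We assume no commutativity, decay of correlations or spectral gap.

Third, for dense two-body qubit models we construct a bound within a polynomial factor of $Z$. This gives polynomial-time sampling and estimation at every fixed temperature (Theorem 5.1). The class contains the low-temperature Curie–Weiss model, on which Glauber dynamics is exponentially slow.

All our samplers require a quantum computer, and they take exponential time when the bound is exponentially loose.

**Related Work.** General-purpose Gibbs samplers [21, 5, 8] cost about $\sqrt{De^{\lambda}/Z}$, where $D$ is the dimension and $\lambda I\succeq\Theta$. This is the special case of our result in which the bound is $De^\lambda$. Holmes et al. [11] start from another Gibbs state, at a cost set by a free energy difference and a work cutoff. Quantum Markov chain methods and their accelerations [4, 14] depend on a spectral gap.

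The closest algorithm is that of Scalet et al. [23]. They round the Markov entropy decomposition of Poulin and Hastings [20] using rotated Petz maps, under a locality assumption that makes the relaxation nearly exact. Our proposal in Section 4 is built from the same maps. The new step is the correction, which works for a gap of any size.

Interpolation on a strip, and the density $\nu_0$ below, come from the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [25], extended in [10]. Those results bound norms and products of leading eigenvalues. We need an operator identity, which we have not found in the literature.

For dense two-body quantum models, Bravyi et al. [3] approximate $\log Z$ classically to additive error $\epsilon p$. For classical Ising models, Koehler, Lee and Risteski [13] obtain relative error by splitting the spectrum of the coupling matrix, and we borrow this split. To our knowledge, no polynomial-time relative-error algorithm was known for general dense quantum models at all fixed temperatures.

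**Outline.** Section 2 gives background. Section 3 proves the operator inequality and constructs the sampler. Section 4 treats weighted mini-bucket bounds, Section 5 treats dense models, and Section 6 concludes.

## 2 Background

### 2.1 Quantum Graphical Models

We consider $p\ge2$ sites of dimension $d$, and put $D=d^p$. The inverse temperature is absorbed into $\Theta=-\beta H$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $S(b)=-\operatorname{tr}b\log b$ for the entropy. An operator on a subset of the sites is extended by the identity.

For a matrix $X$, let $|X\rangle\rangle=\sum_{x,y}X_{xy}|x\rangle|y\rangle$. This vector has norm $\|X\|_F$ and reduced matrix $XX^\dagger$, and $(A\otimes B^{\mathsf T})|X\rangle\rangle=|AXB\rangle\rangle$. *Sampling to error $\epsilon$* means producing a unit vector within $\epsilon$ of $|e^{\Theta/2}\rangle\rangle/\sqrt Z$, whose first register holds the Gibbs state.

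### 2.2 Quantum Subroutines

A circuit *prepares* a vector $v$ if $v$ is the branch of its output on which a flag register reads zero. It *encodes* a matrix $X$ if it acts as $X$ on that branch. We use four standard facts.

- **(Q1)** Products, adjoints and transposes of encoded matrices can be encoded. Convex combinations of encoded matrices, or of prepared vectors, need no further normalization [8].
- **(Q2)** Given an encoding of $\Theta/\Lambda$, we can encode $e^{it\Theta}$ to error $\eta$ with $O(\Lambda|t|+\log(1/\eta))$ calls. The same holds for $\frac12e^{-t\Theta/2}$ when $\Lambda|t|\le1$ [8].
- **(Q3)** If an encoded matrix $X$ has all singular values at least $\gamma$, we can encode $\frac\gamma2X^{-1}$ to error $\eta$ with $O(\gamma^{-1}\log(1/\gamma\eta))$ calls [8].
- **(Q4)** If a circuit prepares $v$, then $O(1/\|v\|)$ expected calls produce $v/\|v\|$. With probability $1-\delta$, $O(\epsilon^{-1}\|v\|^{-1}\log(1/\delta))$ calls estimate $\|v\|^2$ to relative error $\epsilon$ [2, 1].

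### 2.3 Poisson's Formula on a Strip

For $0<s<1$, define the probability densities
$$\mu_s(t)=\frac{\sin\pi s}{2(1-s)(\cosh\pi t-\cos\pi s)},\qquad \nu_s(t)=\frac{\sin\pi s}{2s(\cosh\pi t+\cos\pi s)}.$$
If $\Psi$ is entire and bounded on $0\le\operatorname{Re}z\le1$, then [27]
$$\Psi(s)=(1-s)\int\mu_s(t)\Psi(it)\,dt+s\int\nu_s(t)\Psi(1+it)\,dt.\tag{1}$$
As $s\to0$, $\nu_s$ converges in $L^1$ to $\nu_0(t)=\frac{\pi}{2(\cosh\pi t+1)}$.

## 3 Operator Importance Sampling

We represent a proposal by an analytic path that starts at the identity.

**Definition 3.1.** A *cover* of $\Theta$, with scale $\Lambda\ge\max\{1,\|\Theta\|\}$, is an entire matrix function $G$ such that
$$G(0)=I,\qquad \|G(z)\|\le e^{\Lambda|\operatorname{Re}z|/2},\qquad 2G'(0)\succeq\Theta.\tag{2}$$

The matrices $G(1+it)$ are square roots of unnormalized proposals. Their ratios to the square root of the target are collected in
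$$\Psi(z)=G(z)e^{-z\Theta/2},\qquad A_s=\int\nu_s(t)\Psi(1+it)\,dt.$$
Thus $A_s^{-1}$ plays the role of the square root of an importance weight.

**Theorem 3.2.** *Let $G$ be a cover of $\Theta$, and let $0\le s\le1/(12\Lambda^2)$.*

*i) The matrix $A_s$ is invertible, $\|A_s^{-1}\|\le(1-6s\Lambda^2)^{-1}$, and*
$$e^{\Theta/2}=A_s^{-1}\int\nu_s(t)\,G(1+it)\,e^{-it\Theta/2}\,dt.\tag{3}$$

*ii) Let $\Omega=\int\nu_0(t)G(1+it)G(1+it)^\dagger dt$. Then $W=A_0^{-1}$ satisfies*
$$\|W\|\le1,\qquad e^\Theta\preceq W\Omega W^\dagger.$$
*In particular, the ordered eigenvalues satisfy $\lambda_j(e^\Theta)\le\lambda_j(\Omega)$ for every $j$.*

*Proof.* i) We have $\|\Psi(z)\|\le e^{\Lambda|\operatorname{Re}z|}$. For $s>0$, (1) therefore gives
$$sA_s=\Psi(s)-(1-s)\int\mu_s(t)\Psi(it)\,dt.\tag{4}$$
By Cauchy's estimate on $|z|=1/\Lambda$, the $j$th Taylor coefficient of $\Psi$ has norm at most $e\Lambda^j$. Since $s\Lambda\le1/2$,
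$$\|\Psi(s)-I-s\Psi'(0)\|\le6s^2\Lambda^2.$$
Moreover $\Psi'(0)=G'(0)-\Theta/2\succeq0$ and $\|\Psi(it)\|\le1$. For every unit vector $v$, (4) now gives
$$s\operatorname{Re}\langle v,A_sv\rangle\ge1-6s^2\Lambda^2-(1-s)=s(1-6s\Lambda^2).$$
Hence $\|A_sv\|\ge1-6s\Lambda^2$. This also holds at $s=0$, because $A_s\to A_0$. Multiplying the definition of $A_s$ on the right by $e^{\Theta/2}$ gives (3).

ii) Let $Y$ be the integral in (3) at $s=0$. Convexity gives
$$\|Y^\dagger v\|^2\le\int\nu_0(t)\|G(1+it)^\dagger v\|^2dt,$$
so $YY^\dagger\preceq\Omega$. Then $e^\Theta=WYY^\dagger W^\dagger\preceq W\Omega W^\dagger$. Multiplication by a contraction increases no singular value, which proves the last claim. □

Taking $G(z)=e^{z\Theta_1/2}\cdots e^{z\Theta_m/2}$ gives the following.

**Corollary 3.3.** *For Hermitian $\Theta_1,\dots,\Theta_m$, let $P_t=e^{(1+it)\Theta_1/2}\cdots e^{(1+it)\Theta_m/2}$. Then for every $j$,*
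$$\lambda_j\big(e^{\Theta_1+\dots+\Theta_m}\big)\le\lambda_j\Big(\int\nu_0(t)P_tP_t^\dagger\,dt\Big).$$

For $m=2$, summing over $j$ gives the Golden–Thompson inequality. The average over $t$ is essential. Each $P_tP_t^\dagger$ has the same determinant as $e^{\sum_k\Theta_k}$, so it can dominate every eigenvalue only if the two spectra coincide.

**Tree Reweighted Covers.** Suppose $\Theta=\sum_T\rho^T\Theta^T$ is a convex combination, as in [26]. Put $Z_T=\operatorname{tr}e^{\Theta^T}$, $b_T=e^{\Theta^T}/Z_T$ and $Z_{trw}=\prod_TZ_T^{\rho^T}$. Then
$$G(z)=Z_{trw}^{z/2}\sum_T\rho^T\,b_T^{z/2}$$
is a cover, and $\Omega\preceq Z_{trw}\sum_T\rho^Tb_T$. For diagonal matrices, Theorem 3.2 reduces to the bounded-weight property of [16].

**Applying the Weight.** The definition of $A_s$ involves exponentially large matrices. Formula (4) involves only matrices of constant norm, and this makes the weight usable.

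Fix $s_0=1/(12\Lambda^2)$. An *implementation* of $G$ with *value* $U$ and *cost* $\mathsf T$ consists of circuits, controlled on $t$, that

1. encode $\Theta/\Lambda$, $G(s_0)/2$ and $G(it)/2$, and
2. prepare $|G(1+it)\rangle\rangle/\sqrt U$.

Each must achieve error $\eta$ with $\mathsf T\operatorname{poly}(\Lambda,|t|,\log(1/\eta))$ gates. We take $\Lambda$ large enough that $\log D\le\Lambda$ and $|\log U|\le\Lambda$. A prepared vector has norm at most one, so $Z\le\operatorname{tr}\Omega\le U$.

**Theorem 3.4.** *Given an implementation, a circuit with $\mathsf T\operatorname{poly}(\Lambda,\log(1/\eta))$ gates prepares*
$$\frac{|e^{\Theta/2}\rangle\rangle}{4\sqrt U}$$
*to error $\eta$. If the circuit in item 2 has an additional error $\eta_0$, the output has error at most $\eta+\eta_0$.*

*Proof.* Take $s=s_0$. We first discretize the integrals in (3) and (4). Both densities have tails $O(e^{-\pi|t|})$. By (2) and Cauchy's estimate, the integrands have norm and Lipschitz constant $e^{O(\Lambda)}$. This remains true in Frobenius norm and after division by $\sqrt U$. We may therefore truncate at $|t|=O(\Lambda+\log(1/\eta))$ and round $t$ to $O(\Lambda+\log(1/\eta))$ bits. The distribution functions are elementary, so the amplitudes for these convex combinations can be prepared efficiently [9].

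Run the circuit in item 2, apply $e^{-it\Theta^{\mathsf T}/2}$ to the second register, and average over $\nu_s$ using (Q1). By (3), this prepares $|A_se^{\Theta/2}\rangle\rangle/\sqrt U$.

By (4), (Q1) and (Q2), we can encode $sA_s/8$. Its singular values are at least $s/16$ by Theorem 3.2. So (Q3) encodes $A_s^{-1}/4$ with $\operatorname{poly}(\Lambda,\log(1/\eta))$ calls. Applying this to the first register gives the required vector.

The circuit in item 2 is called once and is followed only by contractions, so its error is not amplified. □

**Corollary 3.5.** *Given an implementation, the following hold. Each run uses $\mathsf T\operatorname{poly}(\Lambda,\log(1/\epsilon))$ gates.*

*i) Sampling to error $\epsilon$ takes $O(\sqrt{U/Z})$ expected runs.*

*ii) With probability $1-\delta$, $O(\epsilon^{-1}\sqrt{U/Z}\log(1/\delta))$ runs estimate $Z$ to relative error $\epsilon$.*

*iii) Over $n\ge2$ independent runs, let $w^i=16U$ if the flag reads zero and $w^i=0$ otherwise. Let $\hat Z$ be their mean, and set*
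$$\Delta=\sqrt{\frac{2\,\widehat{\mathrm{var}}(w)\log(2/\delta)}{n}}+\frac{112\,U\log(2/\delta)}{3(n-1)}.$$
*Then each of the bounds $Z\le(\hat Z+\Delta)/(1-\epsilon)$ and $Z\ge(\hat Z-\Delta)/(1+\epsilon)$ holds with probability at least $1-\delta$.*

*Proof.* The ideal vector has squared norm $Z/(16U)\ge e^{-2\Lambda}/16$. Take $\eta$ to be a small constant times $\epsilon e^{-\Lambda}$. Parts i) and ii) follow from (Q4). Also $w^i\in[0,16U]$ and $|\mathbb Ew^i-Z|\le\epsilon Z$. Part iii) is then the empirical Bernstein inequality [19], used as in [16]. □

## 4 Weighted Mini-bucket Gibbs Sampling

We now construct an implementation from the solution of a convex program. Give each site $k$ a collection of parent sets $\mathrm{pa}_\ell(k)\subseteq\{1,\dots,k-1\}$, each of size at most $ibound$. Assign weights $\rho_{k\ell}\ge0$ with $\sum_\ell\rho_{k\ell}=1$.

Each index $\alpha=(k,\ell)$ defines a region $\{k\}\cup\mathrm{pa}_\ell(k)$, of dimension $D_\alpha$. We require $\Theta=\sum_\alpha\theta_\alpha$ with $\theta_\alpha$ supported on region $\alpha$. Every local Hamiltonian admits such regions. For a density matrix $b_\alpha$ on a region, write $\bar b_\alpha=\operatorname{tr}_kb_\alpha$. Define
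$$\log Z_{wmb}=\max_b\sum_\alpha\Big\{\operatorname{tr}b_\alpha\theta_\alpha+\rho_\alpha\big(S(b_\alpha)-S(\bar b_\alpha)\big)\Big\},\tag{5}$$
where the $b_\alpha$ must have equal marginals on overlaps. By strong subadditivity [15], the objective is concave and $Z_{wmb}\ge Z$.

With one parent set per site, (5) is the Markov entropy decomposition [20]. Its classical counterpart is the conditional entropy form of the weighted mini-bucket bound [7, 17].

**Theorem 4.1.** *Let $\mathsf N=\sum_\alpha(D_\alpha+\|\theta_\alpha\|)$. A quantum algorithm samples $e^\Theta/Z$ to error $\epsilon$ in expected time*
$$\sqrt{Z_{wmb}/Z}\;\operatorname{poly}\big(\mathsf N,\log(1/\epsilon)\big).$$
*With a further factor $\epsilon^{-1}\log(1/\delta)$, it estimates $Z$ to relative error $\epsilon$ with probability $1-\delta$. The confidence bounds of Corollary 3.5 hold with $U\le e^3Z_{wmb}$.*

The first step replaces the classical reparameterization identity by an operator inequality.

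**Proposition 4.2.** *In classical time $\operatorname{poly}(\mathsf N)$, one can find $U\le e^3Z_{wmb}$ and density matrices $b_\alpha\succ0$ with $\|\log b_\alpha\|\le\operatorname{poly}(\mathsf N)$, such that*
$$\Theta\preceq(\log U)I+\sum_\alpha\rho_\alpha(\log b_\alpha-\log\bar b_\alpha).\tag{6}$$

*Proof.* Add $\kappa\sum_\alpha S(b_\alpha)$ to the objective in (5), with $\kappa=1/\sum_\alpha\log D_\alpha$. The new maximum $c$ is at most $\log Z_{wmb}+1$.

The maximizer is positive definite. Otherwise, move a fraction $x$ toward the maximally mixed family. By concavity this loses $O(x)$ in the original objective, while the added term gains order $x\log(1/x)$.

At the maximizer, set
$$K_\alpha=\theta_\alpha-\rho_\alpha(\log b_\alpha-\log\bar b_\alpha)-\kappa\log b_\alpha.$$
Stationarity gives $\sum_\alpha\operatorname{tr}K_\alpha X_\alpha=0$ whenever the $X_\alpha$ are traceless, Hermitian and consistent on overlaps. Taking the marginals of an arbitrary traceless global operator shows that $\sum_\alpha K_\alpha$ is a multiple of $I$. Taking $X_\alpha=b_\alpha-I/D_\alpha$ identifies the multiple as $\sum_\alpha\operatorname{tr}K_\alpha b_\alpha=c$. Thus
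$$\Theta=cI+\sum_\alpha\rho_\alpha(\log b_\alpha-\log\bar b_\alpha)+\kappa\sum_\alpha\log b_\alpha.\tag{7}$$
The last sum is negative semidefinite, which gives (6) with $\log U=c$.

Next we bound the logarithms. Averaging $b_\alpha$ over the $d^2$ Weyl operators on site $k$ gives $\bar b_\alpha\otimes I/d$, so $b_\alpha\preceq d\,\bar b_\alpha\otimes I$. The logarithm is operator monotone, so $\log b_\alpha-\log\bar b_\alpha\preceq(\log d)I$. Now (7) gives
$$0\preceq-\kappa\log b_\alpha\preceq(c+\|\Theta\|+p\log d)I.$$
Hence $\|\log b_\alpha\|\le\operatorname{poly}(\mathsf N)$, and the same bound holds for $\bar b_\alpha$.

The regularized objective is $\kappa$-strongly concave, and its maximizer has eigenvalues at least $e^{-\operatorname{poly}(\mathsf N)}$. The ellipsoid method therefore computes $c$ and all the logarithms to polynomially many bits in polynomial time. Increasing $\log U$ by at most $2$ absorbs the rounding. □

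*Proof of Theorem 4.1.* Define
$$G_k(z)=\sum_\ell\rho_{k\ell}\,b_{k\ell}^{z/2}\,\bar b_{k\ell}^{-z/2},\qquad G(z)=U^{z/2}\,G_p(z)\cdots G_1(z).$$
Then $G(0)=I$, and $2G'(0)$ is the right side of (6). The norm bound in (2) holds with $\Lambda=\operatorname{poly}(\mathsf N)$, so $G$ is a cover.

Each matrix power is an explicit matrix of dimension at most $\mathsf N$. It is unitary at $z=it$. At $z=s_0$, the normalizations of the factors multiply to at most $e^{s_0\Lambda/2}\le2$. Together with the decomposition $\Theta=\sum_\alpha\theta_\alpha$, (Q1) gives item 1 of an implementation.

For item 2, let $\operatorname{Re}z=1$ and let $X$ act on sites $1,\dots,k-1$. For $\alpha=(k,\ell)$,
$$\big\|b_\alpha^{z/2}\bar b_\alpha^{-z/2}(X\otimes I_k)\big\|_F^2=\operatorname{tr}\big[X^\dagger\,\bar b_\alpha^{-\bar z/2}(\operatorname{tr}_kb_\alpha)\,\bar b_\alpha^{-z/2}X\big]=\|X\|_F^2.$$
So $|X\rangle\rangle\mapsto|b_\alpha^{z/2}\bar b_\alpha^{-z/2}(X\otimes I_k)\rangle\rangle$ is an isometry. It touches only the parents and the two new copies of site $k$, so it has a circuit of polynomial size. By (Q1), the convex combination over $\ell$ needs no further normalization.

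Applying these maps for $k=1,\dots,p$ prepares $|G_p\cdots G_1\rangle\rangle$, which equals $|G(z)\rangle\rangle/\sqrt U$ up to a known phase. Corollary 3.5 completes the proof. □

In particular, sampling takes polynomial time whenever $\mathsf N=\operatorname{poly}(p)$ and $\log Z_{wmb}-\log Z=O(\log p)$.

## 5 Dense Models at All Temperatures

We now give a class on which a small gap can be proved. The sites are qubits, and $\sigma_u$ for $u=(k,a)$ is the $a$th Pauli matrix on site $k$. Up to an additive constant, any two-body model has the form
$$\Theta=\tfrac12\sum_{u,v}J_{uv}\sigma_u\sigma_v+\sum_uh_u\sigma_u,$$
where $J$ is real symmetric and its $3\times3$ diagonal blocks vanish. Put
$$g=1+\max_k\sum_a\Big(|h_{(k,a)}|+\sum_v|J_{(k,a),v}|\Big),\qquad\Gamma=(1+\|J\|_F^2)(g+\log p).$$

**Theorem 5.1.** *For every two-body qubit model, a quantum algorithm samples $e^\Theta/Z$ to error $\epsilon$ in expected time $e^{O(\Gamma)}\operatorname{poly}(1/\epsilon)$. With a further factor $\log(1/\delta)$, it estimates $Z$ to relative error $\epsilon$ with probability $1-\delta$.*

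For example, let $H=\frac1p\sum_{k<l}H_{kl}+\sum_kH_k$, with arbitrary terms of norm at most one. Then $\|J\|_F=O(\beta)$ and $g=O(1+\beta)$, so the time is
$$e^{O(\beta^3)}\,p^{O(1+\beta^2)}\operatorname{poly}(1/\epsilon).$$
For maximum degree $q$, couplings $O(1/q)$, bounded fields and fixed $\beta$, the time is $\exp(O(p\log p/q))\operatorname{poly}(1/\epsilon)$.

The proposal is a mixture of product states, indexed by approximate values of a few collective observables. These observables do not commute, so we first show that they can be measured jointly with little effect on $\Theta$. Throughout this section, $C$ denotes absolute constants.

### 5.1 Localizing Collective Observables

The next construction combines multidimensional phase estimation, using the cosine window of [18], with the IMS localization method [24].

**Proposition 5.2.** *Let $e_1,\dots,e_r\in\mathbb R^{3p}$ be orthonormal, and let $M_j=e_j\cdot\sigma$. There are a set $\mathcal Y\subset\mathbb Z^r\cap[-8p,8p]^r$ and matrices $F_y$, $y\in\mathcal Y$, with $\sum_yF_y^\dagger F_y=I$ and*
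$$\Big\|\sum_yF_y^\dagger\Theta F_y-\Theta\Big\|\le Cgr,\qquad\sum_{y}\sum_jF_y^\dagger(M_j-y_j)^2F_y\preceq CrI.\tag{8}$$
*The isometry $V=\sum_y|y\rangle\otimes F_y$ has a circuit of size $\operatorname{poly}(p,\log(1/\eta))$ for error $\eta$.*

*Proof.* Let $N\in[8p,16p)$ be a power of two. Put $\omega=2\pi/N$ and $\mathcal Y=\{-N/2,\dots,N/2-1\}^r$. For $t\in(\omega\mathbb Z)^r$, let
$$\phi(t)=\prod_j\sqrt{2/N}\cos(t_j/2)$$
on $[-\pi,\pi]^r$, and $\phi(t)=0$ elsewhere. Then $\sum_t\phi(t)^2=1$. Define
$$R_t=e^{it\cdot M},\qquad F_y=N^{-r/2}\sum_t\phi(t)e^{-it\cdot y}R_t.$$
We can write $t\cdot M=\sum_kw_k\cdot\sigma_k$, with $w_k\in\mathbb R^3$ and $\sum_k|w_k|^2=|t|^2\le\pi^2r$. So $R_t$ is a product of single-qubit rotations. The circuit for $V$ prepares $\phi$, applies $R_t$, and takes a Fourier transform.

By Parseval's identity, $\sum_yF_y^\dagger XF_y=\sum_t\phi(t)^2R_t^\dagger XR_t$ for every $X$. Taking $X=I$ gives the normalization. Bounding each term of $\Theta$ separately gives
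$$\|[t\cdot M,[t\cdot M,\Theta]]\|\le8g|t|^2.$$
Since $\phi$ is even, the first-order term in $t$ cancels. Taylor's formula gives the first bound in (8).

For the second bound, let $t^j$ be $t$ with its $j$th coordinate decreased by $\omega$. Then $(e^{i\omega(M_j-y_j)}-I)F_y$ is the Fourier transform of
$$\big(\phi(t^j)-\phi(t)\big)e^{i\omega M_j}R_{t^j}+\phi(t)\big(e^{i\omega M_j}R_{t^j}-R_t\big).\tag{9}$$
This is supported on at most $N$ consecutive grid values in each coordinate, so Parseval's identity applies again. For the first term, $\sum_t(\phi(t^j)-\phi(t))^2\le\omega^2/2$.

For the second term, Duhamel's formula and $\|M_j\|\le\sqrt p$ give
$$\big\|e^{i\omega M_j}R_{t^j}-R_t-i\omega(e_j\cdot\xi)R_t\big\|\le2\omega^2p,\qquad\xi_u=\sigma_u-\int_0^1R_{xt}\sigma_uR_{xt}^\dagger\,dx.$$
Here $\|\xi_{(k,a)}\|\le|w_k|$. Completing the $e_j$ to an orthonormal basis shows that
$$\sum_j(e_j\cdot\xi)^2\preceq\sum_u\xi_u^2\preceq3\pi^2rI.$$
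Since $\omega p\le1$, summing the squares of (9) over $t$ and $j$ gives
$$\sum_y\sum_jF_y^\dagger\big|e^{i\omega(M_j-y_j)}-I\big|^2F_y\preceq Cr\omega^2I.$$
Every eigenvalue $x$ of $M_j-y_j$ has $|\omega x|\le3\pi/2$, and so $|e^{i\omega x}-1|\ge|\omega x|/4$. This proves (8). □

### 5.2 A Cover by Product States

*Proof of Theorem 5.1.* Let $\tau\le1/2$ be a small absolute constant, fixed below. Split $J=J_++B+J_-$ into the spectral parts with eigenvalues above $\tau$, in $[-\tau,\tau]$, and below $-\tau$. Write $J_+=\sum_{j\le r}\lambda_je_je_j^{\mathsf T}$. Then $r\le\|J\|_F^2/\tau^2$ and $\lambda_j\le g$. Apply Proposition 5.2 to these $e_j$.

**Product states.** Let $S(m)$ be the entropy of the product state with Bloch vectors $m\in\mathbb R^{3p}$. It is $1$-strongly concave. For $y\in\mathcal Y$, define
$$\Phi_y(m)=\tfrac12m^{\mathsf T}Jm+h\cdot m-\tfrac12\sum_j\lambda_j(e_j\cdot m-y_j)^2+S(m).$$
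The Gibbs variational principle gives $\Phi_y(m)\le\log Z$. The polynomial part has Hessian $B+J_-\preceq\tau I$, so $\Phi_y$ is strongly concave. Its maximizer $m=m(y)$ is interior and can be computed to polynomially many bits in polynomial time.

Let $\pi_y$ be the corresponding product state, and let $\Phi^*=\max_y\Phi_y(m(y))\le\log Z$. If $v$ is the gradient of the polynomial part at $m$, stationarity gives $\log\pi_y=v\cdot(\sigma-m)-S(m)I$.

For a symmetric matrix $E$, write $Q_E=\frac12\sum_{u,u'}E_{uu'}(\sigma_u-m_u)(\sigma_{u'}-m_{u'})$. Expanding the polynomial part around $m$ gives the exact identity
$$\Theta=\Phi_y(m)I+\log\pi_y+Q_B+Q_{J_-}+\tfrac12\sum_j\lambda_j(M_j-y_j)^2.\tag{10}$$

**The remainder.** We have $Q_{J_-}\preceq0$. The diagonal blocks of $B$ are those of $-(J_++J_-)$, so their total trace norm is at most $\|J\|_F^2/\tau$. They contribute at most $C\|J\|_F^2I$ to $Q_B$.

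The rest of $Q_B$ is the average, over uniform $a\in\{1,2,3\}^p$, of
$$Q_{y,a}=\tfrac92\sum_{k\ne l}B_{(k,a_k),(l,a_l)}\big(\sigma_{(k,a_k)}-m_{(k,a_k)}\big)\big(\sigma_{(l,a_l)}-m_{(l,a_l)}\big).$$
For fixed $a$, these Pauli matrices commute. Under $\pi_y$, the operator $Q_{y,a}$ is a quadratic form in independent, centered variables bounded by $2$. Its matrix $E$ has zero diagonal, $\|E\|\le9\tau$ and $\|E\|_F\le5\|J\|_F$.

The Hanson–Wright inequality [22] states that, for an absolute constant $c_0>0$,
$$\Pr(Q_{y,a}>x)\le2\exp\big(-c_0\min\{x^2/\|E\|_F^2,\;x/\|E\|\}\big).$$
Fix $\tau=\min\{1/2,c_0/36\}$. Integrating the tail gives
$$\operatorname{tr}\pi_ye^{2Q_{y,a}}\le K:=e^{C(1+\|J\|_F^2)}.\tag{11}$$

**The cover.** Multiply (10) by $F_y^\dagger$ on the left and $F_y$ on the right, sum over $y$, and use (8). With $c=\Phi^*+Cg(1+\|J\|_F^2)$, we obtain
$$\Theta\preceq cI+\sum_yF_y^\dagger\big(\log\pi_y+\mathbb E_aQ_{y,a}\big)F_y.$$
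The right side is $2G'(0)$ for
$$G(z)=e^{zc/2}\,V^\dagger\Big(\bigoplus_yX_y(z)\Big)V,\qquad X_y(z)=\mathbb E_a\big[e^{zQ_{y,a}/2}\big]\,\pi_y^{z/2}.$$
Also $G(0)=I$, and $|c|$, $\|Q_{y,a}\|$ and $\|\log\pi_y\|$ are all at most $\operatorname{poly}(p,g)$. So $G$ is a cover with scale $\operatorname{poly}(p,g)$.

**The implementation.** Each $Q_{y,a}$ is diagonal in a known product basis, and the vectors $m(y)$ fit in a table of size $e^{O(\Gamma)}$. So (Q1) gives item 1 with cost $e^{O(\Gamma)}$.

For item 2, let $\operatorname{Re}z=1$ and choose a cutoff $L$. Start with the unit vector
$$|\mathcal Y|^{-1/2}\sum_y|y\rangle|y\rangle|\pi_y^{z/2}\rangle\rangle.$$
Apply the average over $a$ of the contractions $e^{z(Q_{y,a}-L)/2}\mathbf 1[Q_{y,a}\le L]$, and then apply $V^\dagger\otimes V^{\mathsf T}$. Apart from the cutoff and a known phase, this prepares $|G(z)\rangle\rangle/\sqrt U$, where
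$$U=|\mathcal Y|\,e^{c+L}\le e^{L+O(\Gamma)}Z.$$

By (11), the discarded part of each $X_y$ has squared Frobenius norm at most
$$\mathbb E_a\operatorname{tr}\big(\pi_ye^{Q_{y,a}}\mathbf 1[Q_{y,a}>L]\big)\le Ke^{-L}.$$
So the prepared vector has additional error $\eta_0\le\sqrt Ke^{-L}$.

Now apply Theorem 3.4, with $\Lambda$ large enough that $|\log U|\le\Lambda$. The ideal output has norm at least $e^{-L/2-O(\Gamma)}$, so the cutoff causes relative error at most $e^{-L/2+O(\Gamma)}$. Taking $L=C\Gamma+2\log(1/\epsilon)$ makes this a small multiple of $\epsilon$. Then $\sqrt{U/Z}\le e^{O(\Gamma)}/\epsilon$, and (Q4) gives both claims. □

## 6 Conclusion

The conversion of convex bounds into samplers survives the loss of commutativity. Bounded importance weights become a contraction, and Poisson's formula lets a quantum circuit apply it. The cost of Gibbs sampling is then controlled by the ratio of a variational bound to $Z$, and for dense two-body qubit models this ratio can be made polynomial at every fixed temperature. We do not know whether Theorem 5.1 extends to dense interactions of higher order, or whether its estimate of $Z$ can be obtained classically.

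## References

[1] S. Aaronson and P. Rall. Quantum approximate counting, simplified. In *SOSA*, 2020.

[2] G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

[3] S. Bravyi, A. Chowdhury, D. Gosset, and P. Wocjan. Quantum Hamiltonian complexity in thermal equilibrium. *Nature Physics*, 18, 2022.

[4] C.-F. Chen, M. Kastoryano, and A. Gilyén. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207, 2023.

[5] A. Chowdhury and R. Somma. Quantum algorithms for Gibbs sampling and hitting-time estimation. *Quantum Information and Computation*, 17, 2017.

[7] A. Globerson and T. Jaakkola. Approximate inference using conditional entropy decompositions. In *AISTATS*, 2007.

[8] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019.

[9] L. Grover and T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112, 2002.

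[10] F. Hiai, R. König, and M. Tomamichel. Generalized log-majorization and multivariate trace inequalities. *Annales Henri Poincaré*, 18, 2017.

[11] Z. Holmes, G. Muraleedharan, R. Somma, Y. Subaşı, and B. Şahinoğlu. Quantum algorithms from fluctuation theorems: Thermal-state preparation. *Quantum*, 6, 2022.

[13] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

[14] J. Leng, J. Jiang, and L. Lin. Accelerating quantum Gibbs sampling without quantum walks. arXiv:2604.22996, 2026.

[15] E. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 14, 1973.

[16] Q. Liu, J. Fisher III, and A. Ihler. Probabilistic variational bounds for graphical models. In *NIPS*, 2015.

[17] Q. Liu and A. Ihler. Bounding the partition function using Hölder's inequality. In *ICML*, 2011.

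[18] A. Luis and J. Peřina. Optimum phase-shift estimation and the quantum description of the phase difference. *Phys. Rev. A*, 54, 1996.

[19] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample-variance penalization. In *COLT*, 2009.

[20] D. Poulin and M. Hastings. Markov entropy decomposition: A variational dual for quantum belief propagation. *Phys. Rev. Lett.*, 106, 2011.

[21] D. Poulin and P. Wocjan. Sampling from the thermal quantum Gibbs state and evaluating partition functions with a quantum computer. *Phys. Rev. Lett.*, 103, 2009.

[22] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[23] S. Scalet, Á. Capel, A. Chowdhury, H. Fawzi, O. Fawzi, I. Kim, and A. Tikku. Classical estimation of the free energy and quantum Gibbs sampling from the Markov entropy decomposition. arXiv preprint, 2025.

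[24] B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A*, 38, 1983.

[25] D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.*, 352, 2017.

[26] M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Trans. Information Theory*, 51, 2005.

[27] D. Widder. Functions harmonic in a strip. *Proc. Amer. Math. Soc.*, 12, 1961.
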